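# Optimal multistep fixed-point iterations for vertical nonlinear complementarity problems with a concave Lipschitz majorant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix splitting turns the vertical nonlinear complementarity problem (VNCP) into a nonsmooth equation $Mx=h(x)$. We assume that $M$ is normal with spectrum in a compact convex set $K$ and that $\|h(x)-h(x')\|\le\|w(M)(x-x')\|$, where $w$ is concave and $0<w(c)<\operatorname{Re}c$ on $K$. A numerical range version of this assumption covers non-normal $M$ when $w^2$ is concave. For each such class we determine the best dimension-independent worst-case convergence factor among all methods, deterministic or randomized, that use one product with each coefficient matrix per step. The factor is given by a Szegő-type formula. A stationary multistep fixed-point iteration attains it from every starting vector, and iterations with finite memory come arbitrarily close. The optimal coefficients are explicit when $w$ is constant, and also when $K$ is a real interval and $w$ is continuously differentiable.

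**Keywords:** vertical nonlinear complementarity problem; fixed-point iteration; optimal convergence factor; lower bound.

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, and let $\phi,\psi:\mathbb R^n\to\mathbb R^n$ have components $\phi_i(x_i)$ and $\psi_i(x_i)$. The vertical nonlinear complementarity problem (VNCP) asks for $x\in\mathbb R^n$ with

$$u(x):=Ax+\phi(x)\ge0,\qquad v(x):=Bx+\psi(x)\ge0,\qquad u(x)^Tv(x)=0. \tag{1}$$

The problem was formulated by Xie, Yang and Xu [1]. It includes discretized Bellman equations with two controls. Constant $\phi$ and $\psi$ give the vertical linear complementarity problem, for which projected and modulus-based splitting methods are available [2, 3].

Let $\Omega$ be a positive diagonal matrix and let $A+\Omega B=M-N$. Fu, Wu and Li [4] solve (1) by iterating on

$$Mx=h(x):=Nx+|u(x)-\Omega v(x)|-\phi(x)-\Omega\psi(x). \tag{2}$$

Wang and Mu [5] store the modulus term in a separate variable and relax it. Their fixed-point iteration (FPI) is

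$$\begin{cases}x^{k+1}=M^{-1}[Nx^k+y^k-\phi(x^k)-\Omega\psi(x^k)],\\ y^{k+1}=(1-\tau)y^k+\tau|u(x^{k+1})-\Omega v(x^{k+1})|.\end{cases} \tag{3}$$

They prove convergence for a range of $\tau$ under the condition

$$\ell\,\|M^{-1}\|<1,\qquad \ell=\|N\|+\|A-\Omega B\|+2L_1+2L_2\|\Omega\|, \tag{4}$$

where $L_1,L_2$ are Lipschitz constants of $\phi,\psi$. They also estimate the number of steps and ask for the best $\tau$. We study the question behind this one: how fast can any iteration based on matrix–vector products be, and which iteration is fastest?

For linear systems there is a classical answer. The optimal factor of polynomial methods is determined by the Green function of a set containing the spectrum or the numerical range [6, 7]. Lower bounds for general algorithms are proved in [8, 9, 10]. The extension of the multistep theory to nonlinear systems in [11] is local and needs differentiability, which (2) lacks. Exact global rates are known for contractions given as a black box [12] and for composite convex minimization [13]. Algorithms have also been designed by Nevanlinna–Pick interpolation in [14, 15], the works closest to ours in method. To our knowledge, none of these results gives the optimal factor for (2).

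The number $\ell$ in (4) is a Lipschitz constant of $h$. We allow this constant to vary over the spectrum of $M$, and replace it by a concave function $w$ on a compact convex set $K$, with $0<w(c)<\operatorname{Re}c$. Section 2 defines two resulting classes: $\mathcal N(K,w)$ for normal $M$, and $\mathcal R(K,w)$ for arbitrary $M$ with numerical range in $K$. Our results are as follows.

1. We find the exact optimal worst-case factor $\rho_*$ on $\mathcal N(K,w)$, and on $\mathcal R(K,w)$ when $w^2$ is concave (Theorem 3.4). The worst case is taken over all dimensions. The optimum is taken over all adaptive and randomized methods using one product with $A$, $B$ and $M$ per step.

2. We construct a multistep fixed-point iteration that attains $\rho_*$ globally and solves no linear system. Its memory is unbounded in general, but finite memory suffices for every factor above $\rho_*$. The hardest problems in each class have constant $\phi$ and $\psi$, so nonlinear terms within the class do not worsen the factor.

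3. We evaluate $\rho_*$ and the optimal coefficients in the main cases (Theorems 3.5 and 3.6). For example, let $K=[\mu,L]$, $\kappa=L/\mu$, $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $0<q<1$. Then

$$\rho_*=\begin{cases}1-\dfrac{2(1-q)}{1+\sqrt{1+(\kappa-1)(1-q)}}, & w(c)=q\mu,\\[3mm] 1-(1-q)(1-\sigma), & w(c)=q\sqrt{\mu c},\\[1mm] \dfrac{q+\sigma}{1+q\sigma}, & w(c)=qc.\end{cases} \tag{5}$$

The first line corresponds to condition (4) with symmetric positive definite $M$. The other two cover pairs of discretized elliptic operators.

The proofs use three known ideas. The convergence estimate is a small-gain argument with exponential weights, as in [16, 17]. The existence proof adapts the duality for extremal analytic discs in convex sets, which goes back to Lempert [18] and to Royden and Wong. The lower bound hides a banded matrix by a rotation, as in [8], and randomized methods are treated in the manner of [19].

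Section 2 introduces the problem classes and the iteration. Section 3 proves convergence and optimality. Section 4 gives examples, and Section 5 concludes.

## 2 The multistep fixed-point iteration method for the VNCP (1)

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb D$ for the open unit disc, and $H^2,H^\infty$ for its Hardy spaces. Standard facts about these spaces are in [20]. For $0<\rho<1$, put

$$d\omega_\rho(\theta)=\frac{1-\rho^2}{1-2\rho\cos\theta+\rho^2}\,\frac{d\theta}{2\pi}.$$

All integrals are over $[-\pi,\pi]$.

**Standing assumptions.** The set $K\subset\mathbb C$ is compact, convex, symmetric about the real axis, and has more than one point. The function $w:K\to\mathbb R$ is continuous and concave, with $w(\bar c)=w(c)$ and $0<w(c)<\operatorname{Re}c$.

It follows that

$$\Gamma=\{(c,g)\in\mathbb C^2: c\in K,\ |g|\le w(c)\}$$

is compact, convex and invariant under conjugation. We set

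$$w_0=\min_K w,\qquad \delta=\min_K(\operatorname{Re}c-w(c)),\qquad R=\max_K(|c|+w(c)).$$

A *problem* is a VNCP (1) together with a choice of $\Omega$ and $M$. We assume that

$$\|h(x)-h(x')\|\le\|T(x-x')\|\qquad(x,x'\in\mathbb R^n) \tag{6}$$

for some real matrix $T$, and consider two classes.

* The problem is in $\mathcal N(K,w)$ if $M$ is normal, its spectrum lies in $K$, and (6) holds with $T=w(M)$.
* The problem is in $\mathcal R(K,w)$ if (6) holds with a matrix $T$ such that $\xi^*M\xi\in K$ and $\|T\xi\|\le w(\xi^*M\xi)$ for all unit vectors $\xi\in\mathbb C^n$.

For constant $w=\ell$, the second class consists of the problems for which $h$ is $\ell$-Lipschitz and the numerical range of $M$ lies in $K$.

**Lemma 2.1** ([4]). *The VNCP (1) is equivalent to (2).*

Indeed, $h(x)=Mx-2\min\{u(x),\Omega v(x)\}$, where the minimum is componentwise.

**Lemma 2.2.** *Consider a problem in either class. If $d_0,d_1,d_2\in\mathbb C$ satisfy $|d_0+d_1c|\ge|d_2|w(c)$ on $K$, then*

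$$\|(d_0I+d_1M)\xi\|\ge|d_2|\max\{\|T\xi\|,\,w_0\|\xi\|\}\qquad(\xi\in\mathbb C^n).$$

*Moreover, the problem has exactly one solution $x^*$.*

**Proof.** In $\mathcal N(K,w)$, diagonalize $M$ unitarily. In $\mathcal R(K,w)$, use $\|(d_0I+d_1M)\xi\|\ge|d_0+d_1\xi^*M\xi|$ for unit vectors $\xi$.

Now take $d_0=0$, $d_2=1$ and $d_1=\max_K w(c)/|c|<1$. The inequality shows that $M$ is nonsingular and that $y\mapsto h(M^{-1}y)$ is a contraction. Hence (2) has exactly one solution. ∎

We next define the number that will be the optimal factor. Let $\mathcal P$ be the set of $p\in H^\infty$ with real Taylor coefficients such that $e^{-i\theta}p(e^{i\theta})\in K$ almost everywhere. For $p\in\mathcal P$, define the outer (Szegő) function

$$W_p(z)=\exp\int\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\log w\big(e^{-i\theta}p(e^{i\theta})\big)\,\frac{d\theta}{2\pi}.$$

It has real coefficients, its boundary modulus is $w(e^{-i\theta}p(e^{i\theta}))$, and $W_p,1/W_p\in H^\infty$. Put

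$$\rho_*=\sup\Big\{\rho\in(0,1):\ p(\rho)\le W_p(\rho)=\exp\int\log w\big(e^{-i\theta}p(e^{i\theta})\big)\,d\omega_\rho\ \text{ for some }p\in\mathcal P\Big\}. \tag{7}$$

**Lemma 2.3.** *For each $p\in\mathcal P$, the function $(p(\rho)-W_p(\rho))/(1-\rho^2)$ is strictly increasing on $(0,1)$. Furthermore:*

*(a) $0<\rho_*<1$;*

*(b) $p(\rho_*)\ge W_p(\rho_*)$ for all $p\in\mathcal P$;*

*(c) for every $\rho\in(0,\rho_*)$, some $p\in\mathcal P$ satisfies $p(\rho)<W_p(\rho)$.*

**Proof.** Let $f=(p-W_p)/z$ and $f_0=p(0)-W_p(0)$. Then $|f_0|\le R$, and $\operatorname{Re}f\ge\delta$ on the circle. The function $f(z)-f_0(z^{-1}-z)$ belongs to $H^\infty$ and has the same boundary real part as $f$. Poisson's formula gives

$$\frac{p(\rho)-W_p(\rho)}{1-\rho^2}=f_0+\int\frac{\operatorname{Re}f(e^{i\theta})}{\rho+\rho^{-1}-2\cos\theta}\,\frac{d\theta}{2\pi}\ \ge\ -R+\frac{\delta\rho}{1-\rho^2}.$$

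The integral is strictly increasing in $\rho$, which proves the first assertion and (c). The lower bound is independent of $p$, so $\rho_*<1$. Taking $p(z)=cz$ with real $c\in K$ gives $\rho_*\ge w(c)/c>0$. Finally, $p(\rho)>W_p(\rho)$ for $\rho>\rho_*$, and (b) follows by continuity. ∎

We now describe the iteration. For $0<\rho<1$, a triple $(\Lambda_0,\Lambda_1,\Lambda_2)$ of analytic functions on $\mathbb D$ with real Taylor coefficients is called *$\rho$-admissible* if

$$\Lambda_1(0)=\Lambda_2(0)=0,\qquad \Lambda_0(\rho)=0,\qquad \Lambda_1(\rho)=\Lambda_2(\rho)=1, \tag{8}$$

$$\operatorname{Re}\big(\Lambda_0(z)+c\Lambda_1(z)\big)\ge w(c)\,|\Lambda_2(z)|\qquad(z\in\mathbb D,\ c\in K). \tag{9}$$

Condition (9) says that $\operatorname{Re}(\Lambda_0+c\Lambda_1-g\Lambda_2)\ge0$ for all $(c,g)\in\Gamma$. Each of these harmonic functions is at least $\delta$ at $z=\rho$, and is therefore positive throughout $\mathbb D$. In particular, $\Lambda_0(0)>0$. Expand

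$$\Lambda_0(\rho\zeta)=\sum_{j\ge0}\lambda_j\zeta^j,\qquad\Lambda_1(\rho\zeta)=\sum_{j\ge1}\nu_j\zeta^j,\qquad\Lambda_2(\rho\zeta)=\sum_{j\ge1}\tau_j\zeta^j.$$

Given $x^0$, the *multistep fixed-point iteration* (MFPI) sets $y^k=h(x^k)$ for $k\ge0$ and determines $x^k$, $k\ge1$, from

$$\sum_{j=0}^k\lambda_j(x^{k-j}-x^0)=\sum_{j=1}^k\Big[\tau_j(y^{k-j}-Mx^0)-\nu_j(Mx^{k-j}-Mx^0)\Big]. \tag{10}$$

Since $\lambda_0>0$, the step is explicit. The only new products it needs are $Ax^{k-1}$, $Bx^{k-1}$ and $Mx^{k-1}$. Recurrences of the form (10) include the following.

* Polynomial triples give stationary methods with finite memory. So do rational triples, after denominators are cleared.
* The choice $\Lambda_0(\rho\zeta)=m(1-\zeta)$, $\Lambda_1(\rho\zeta)=\zeta$, $\tau_j=\tau(1-\tau)^{j-1}$ gives a scheme of type (3), with splitting matrix $mI$ and with all of $h$ relaxed.
* The choice $\tau_j=\nu_j$ gives multistep methods driven by the residual $Mx-h(x)$ alone, such as the heavy-ball method.

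## 3 Convergence analysis

We first show that a $\rho$-admissible triple gives global convergence with factor $\rho$.

**Theorem 3.1.** *Apply (10), with a $\rho$-admissible triple, to a problem in $\mathcal N(K,w)$ or $\mathcal R(K,w)$. For any $x^0$, put $D=\rho(1-\rho^2)^{-1/2}\|M(x^0-x^*)\|$. Then, for all $k\ge0$,*

$$\|T(x^k-x^*)\|\le D\rho^k,\qquad \|x^k-x^*\|\le\frac{D}{w_0}\sqrt{k+1}\,\rho^k. \tag{11}$$

*In $\mathcal N(K,w)$ the factor $\sqrt{k+1}$ can be omitted.*

**Proof.** The eigenvalues of $M$ lie in $K$, so those of $\Lambda_0(z)I+\Lambda_1(z)M$ have positive real part. Hence

$$\Theta(z)=\Lambda_2(z)\big(\Lambda_0(z)I+\Lambda_1(z)M\big)^{-1}=\sum_{j\ge1}\Theta_jz^j$$

is analytic in $\mathbb D$. By (8), (9) and Lemma 2.2,

$$\Theta(\rho)=M^{-1},\qquad\|T\Theta(z)\|\le1,\qquad\|\Theta(z)\|\le1/w_0. \tag{12}$$

Reading (10) as an identity of formal power series, we obtain

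$$x^k-x^0=\sum_{j=1}^k\rho^j\Theta_j(y^{k-j}-Mx^0).$$

For $k<0$ set $x^k=x^0$ and $y^k=Mx^0$. For all $k\in\mathbb Z$ put

$$\varepsilon_k=\rho^{-k}(x^k-x^*),\qquad\eta_k=\rho^{-k}(y^k-Mx^*).$$

Adding $x^0-x^*=\sum_{j\ge1}\rho^j\Theta_jM(x^0-x^*)$ to the preceding identity gives

$$\varepsilon_k=\sum_{j\ge1}\Theta_j\eta_{k-j}\qquad(k\in\mathbb Z).$$

We have $\sum_{i<0}\|\eta_i\|^2=D^2$. For $i\ge0$, (6) and $Mx^*=h(x^*)$ give $\|\eta_i\|\le\|T\varepsilon_i\|$.

Fix $k\ge0$. Replacing $\eta_i$ by zero for $i\ge k$ produces a square-summable sequence and does not change $\varepsilon_i$ for $i\le k$. Parseval's identity and (12) therefore yield

$$\sum_{i\le k}\|T\varepsilon_i\|^2\le\sum_{i<k}\|\eta_i\|^2\le D^2+\sum_{0\le i<k}\|T\varepsilon_i\|^2.$$

Cancelling common terms gives $\|T\varepsilon_k\|\le D$. The last bound in (12) gives, in the same way,

$$w_0^2\|\varepsilon_k\|^2\le\sum_{i<k}\|\eta_i\|^2\le(k+1)D^2.$$

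In $\mathcal N(K,w)$ we have directly $w_0\|\varepsilon_k\|\le\|T\varepsilon_k\|\le D$. ∎

The next theorem shows that $\rho$ can be taken as small as $\rho_*$.

**Theorem 3.2.** *A $\rho_*$-admissible triple exists. For every $\rho\in(\rho_*,1)$, there is a $\rho$-admissible triple of polynomials.*

**Proof.** In Steps 1–3 we write $\rho=\rho_*$.

*Step 1: separation.* Regard $L^2(\omega_\rho;\mathbb C^2)$ as a real Hilbert space. Let $\mathcal S$ be the set of its elements with values in $\Gamma$ almost everywhere. This set is convex and weakly compact. Let $\mathcal E$ be the closed subspace of pairs $f=(f_1,f_2)$ with $zf_1,zf_2\in H^2$. On $\mathcal E$ define the continuous functional

$$l(f)=\operatorname{Re}(f_1(\rho)-f_2(\rho)).$$

We claim that $l\ge0$ on $\mathcal S\cap\mathcal E$. Replacing $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$ preserves $\mathcal S\cap\mathcal E$ and the value of $l$, so we may assume that $f$ has real coefficients. Then $p=zf_1\in\mathcal P$. Also $|zf_2/W_p|\le1$ on the circle, and hence in $\mathbb D$. Lemma 2.3(b) gives $\rho f_2(\rho)\le W_p(\rho)\le\rho f_1(\rho)$, which proves the claim.

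Fix $0<\epsilon<1$. The closed convex set $\{f\in\mathcal E:l(f)\le-\epsilon\}$ is disjoint from $\mathcal S$. By strict separation, there are $\Lambda_1,\Lambda_2\in L^2$ such that the functional

$$\Phi(f)=\operatorname{Re}\int(\Lambda_1f_1-\Lambda_2f_2)\,d\omega_\rho$$

satisfies

$$\inf_{\mathcal S}\Phi>\sup\{\Phi(f):f\in\mathcal E,\ l(f)\le-\epsilon\}.$$

The supremum is finite, so the restriction of $\Phi$ to $\mathcal E$ is a nonnegative multiple of $l$. The multiple is not zero, because $\mathcal S\cap\mathcal E$ contains the constant functions with values in $\Gamma$. After scaling,

$$\Phi=l\ \text{ on }\mathcal E,\qquad\inf_{\mathcal S}\Phi>-\epsilon. \tag{13}$$

*Step 2: an approximately admissible triple.* Apply the first relation in (13) to each component and to its multiple by $i$. This gives

$$\int\Lambda_r f\,d\omega_\rho=f(\rho)\qquad(f\in z^{-1}H^2,\ r=1,2).$$

On the circle, the density of $\omega_\rho$ is $(1-\rho^2)z/((z-\rho)(1-\rho z))$. Taking $f=z^{j-1}(z-\rho)(1-\rho z)$ shows that $\int\Lambda_re^{ij\theta}d\theta=0$ for all $j\ge0$. Thus $\Lambda_r\in H^2$ and $\Lambda_r(0)=0$. Taking $f=1$ shows that $\Lambda_r(\rho)=1$.

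Put

$$s(\theta)=\min_{(c,g)\in\Gamma}\operatorname{Re}\big(c\Lambda_1(e^{i\theta})-g\Lambda_2(e^{i\theta})\big).$$

This function is in $L^2$. Approximate minimizers can be chosen measurably from a countable dense subset of $\Gamma$, so $\int s\,d\omega_\rho=\inf_{\mathcal S}\Phi>-\epsilon$.

Let $S\in H^2$ have boundary real part $s$, with $S(\rho)$ real, and put $\Lambda_0=S(\rho)-S$. Then (8) holds. For $(c,g)\in\Gamma$ we have

$$\operatorname{Re}(\Lambda_0+c\Lambda_1-g\Lambda_2)\ge S(\rho)>-\epsilon$$

on the circle, and hence in $\mathbb D$.

*Step 3: the limit $\epsilon\to0$.* For fixed $(c,g)\in\Gamma$, the functions $\Lambda_0+c\Lambda_1-g\Lambda_2$ have real part greater than $-1$ and take the value $c-g$ at $\rho$. They are therefore locally bounded, uniformly in $\epsilon$. Apply this to $(c_1,0)$, $(c_2,0)$ and $(c_1,w(c_1))$, where $c_1\ne c_2$ are points of $K$. It follows that $\Lambda_0,\Lambda_1,\Lambda_2$ are themselves locally bounded, uniformly in $\epsilon$.

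By Montel's theorem, a subsequence converges to a triple satisfying (8) and $\operatorname{Re}(\Lambda_0+c\Lambda_1-g\Lambda_2)\ge0$ on $\mathbb D\times\Gamma$. Replacing each $\Lambda_r(z)$ by $(\Lambda_r(z)+\overline{\Lambda_r(\bar z)})/2$ preserves these properties and makes the coefficients real. The resulting triple is $\rho_*$-admissible.

*Step 4: polynomial triples.* Let $\rho>\rho_*$. The functions $\Lambda_r(\rho_*z/\rho)$ form a $\rho$-admissible triple that is analytic on $\overline{\mathbb D}$. By Harnack's inequality, it satisfies (9) with a positive margin that is uniform on $\overline{\mathbb D}\times K$. Take its Taylor polynomials, and add real multiples of $z$ to restore the values at $\rho$. These polynomials converge uniformly to the triple, so they are $\rho$-admissible when the degree is large. ∎

We turn to lower bounds. A *product method* is given $n,K,w,\Omega,\phi,\psi$ and $x^0$. In each step it chooses a vector $y$ and receives $Ay$, $By$ and $My$. After $k$ steps it returns a vector $x^k$. Its choices may be arbitrary measurable functions of the information received and of its own random numbers. The MFPI method (10) is a product method.

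**Theorem 3.3.** *For every $\rho\in(0,\rho_*)$ there is $C>0$ with the following property. For every product method and every $k\ge1$, some problem in $\mathcal N(K,w)$, of dimension $O(k^3)$ and with $x^*\ne x^0=0$, satisfies*

$$\mathbb E\|x^k-x^*\|^2\ge C\rho^{2k}\|x^0-x^*\|^2.$$

*The problem has $\Omega=I$, $N=0$ and constant $\phi,\psi$. If $w^2$ is concave, it also belongs to $\mathcal R(K,w)$. All constants depend only on $K$, $w$ and $\rho$.*

**Proof.** *Step 1: a banded model.* By Lemma 2.3(c), choose $p\in\mathcal P$ with $p(\rho)<W_p(\rho)$. The pair $(p/z,W_p/z)$ has boundary values in $\Gamma$. Since $\Gamma$ is convex, so do its Fejér means. These means are real Laurent polynomials with no exponent below $-1$, and their values at $\rho$ converge to the value of the pair.

Fix such a mean $f=(f_1,f_2)$ with $f_1(\rho)<f_2(\rho)$. Let its exponents lie in $\{-1,\dots,J\}$, where $J\ge1$. Since $f_1(1)-f_2(1)\ge\delta$, there is $\rho_1\in(\rho,1)$ with

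$$f_1(\rho_1)=f_2(\rho_1). \tag{14}$$

Put $d=(k+1)(J+1)+1$. Let $\Pi$ be the cyclic shift on $\mathbb R^d$, so that $(\Pi x)_i=x_{i+1}$ with indices modulo $d$. Define

$$M_0=f_1(\Pi),\qquad G_0=f_2(\Pi),\qquad \xi=(\rho_1^i)_{0\le i<d}.$$

The Fourier basis diagonalizes both matrices, and the pairs of eigenvalues lie in $\Gamma$. Hence $M_0$ is normal with spectrum in $K$, and $\|G_0x\|\le\|w(M_0)x\|$ for all $x$.

Let $V_i\subset\mathbb R^d$ consist of the vectors supported on $\{-(i+1)J,\dots,i\}$ modulo $d$. Then:

* $M_0$ and $G_0$ map $V_{i-1}$ into $V_i$;
* $(M_0-G_0)\xi\in V_0$, because its entries with index $1,\dots,d-1-J$ vanish by (14);
* every vector in $V_k$ vanishes at index $k+1$.

*Step 2: the problems.* Put $m=2d(k+1)$ and $n=dm$. Identify $\mathbb R^n$ with the $d\times m$ matrices under the Frobenius norm, and let $M_0,G_0$ act by left multiplication. Put $X^*=\xi e_1^T$. For an orthogonal map $U$ of $\mathbb R^n$, define

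$$A=\tfrac12U(M_0-G_0)U^T,\qquad B=\tfrac12U(M_0+G_0)U^T,\qquad M=A+B,$$

$$\phi\equiv-AUX^*,\qquad \psi\equiv R\|\xi\|(1,\dots,1)^T.$$

At $x^*=UX^*$ we have $u=0$, and $v\ge0$ because $\|B\|\le R$. So $x^*$ solves (1). By (2),

$$\|h(x)-h(x')\|\le\|(A-B)(x-x')\|\le\|w(M)(x-x')\|.$$

Thus the problem is in $\mathcal N(K,w)$. If $w^2$ is concave, Jensen's inequality in an eigenbasis of $M$ gives $\|w(M)y\|\le w(y^*My)$ for unit $y\in\mathbb C^n$. The problem is then also in $\mathcal R(K,w)$.

*Step 3: a random rotation.* Fix the random numbers of the method, and draw $U$ from Haar measure. Let $y_1,\dots,y_k$ be the vectors chosen by the method, and put $y_{k+1}=x^k$.

We construct independent standard Gaussian $d\times m$ matrices $Z_1,\dots,Z_{k+1}$ inductively. Let $F_i\subset\mathbb R^m$ be the span of the rows of $Z_1,\dots,Z_i$, with $F_0=\{0\}$. Let $\mathcal F_i$ be the space of $d\times m$ matrices whose rows lie in $F_i$. Put

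$$\mathcal V_i=V_ie_1^T+\mathcal F_i,\qquad \mathcal H_i=(Z_1,\dots,Z_i,\ U|_{\mathcal V_i}).$$

The induction maintains two properties. First, $\mathcal H_i$ determines $\phi$ and the first $i$ answers. Second, given $\mathcal H_i$, the map $U$ is uniformly distributed among the orthogonal maps with the given restriction to $\mathcal V_i$. Both hold for $i=0$, since $(M_0-G_0)X^*\in\mathcal V_0$.

Given $\mathcal H_{i-1}$, the vector $y_i$ is determined, and so is the projection of $U^Ty_i$ onto $\mathcal V_{i-1}$. The remaining component of $U^Ty_i$ has a determined length. If it is nonzero, its direction is uniform in $\mathcal V_{i-1}^\perp$. Multiply this direction by an independent chi variable with $\dim\mathcal V_{i-1}^\perp$ degrees of freedom, add an independent standard Gaussian element of $\mathcal V_{i-1}$, and call the result $Z_i$. If the component is zero, draw $Z_i$ afresh. In both cases $Z_i$ is standard Gaussian and independent of $\mathcal H_{i-1}$, and

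$$U^Ty_i\in\mathcal V_{i-1}+\mathbb RZ_i\subset V_{i-1}e_1^T+\mathcal F_i. \tag{15}$$

The vector $U^Ty_i$ is determined by $\mathcal H_{i-1}$ and $Z_i$. The matrices $M_0$ and $G_0$ map the last space in (15) into $\mathcal V_i$, so $\mathcal H_i$ determines $Ay_i$, $By_i$ and $My_i$. Conditioning on $Z_i$ fixes $\mathcal V_i$ and prescribes $U$ on at most one further direction in it. Conditioning on the rest of $U|_{\mathcal V_i}$ leaves $U$ uniform among the extensions. This completes the induction.

By (15) with $i=k+1$, the row of $U^Tx^k$ with index $k+1$ lies in $F_{k+1}$. The same row of $X^*$ is $\rho_1^{k+1}e_1^T$. The subspace $F_{k+1}$ is uniformly distributed and has dimension $m/2$. Therefore

$$\mathbb E\|x^k-x^*\|^2\ge\rho_1^{2k+2}\,\mathbb E\operatorname{dist}(e_1,F_{k+1})^2=\tfrac12\rho_1^{2k+2}\ge\tfrac12(1-\rho_1^2)\rho_1^{2k+2}\|x^*\|^2.$$

Now average over the random numbers of the method. By Fubini's theorem, the same bound holds for at least one fixed $U$. Since $\rho_1>\rho$, the theorem follows. ∎

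Define the *worst-case factor* of a product method on a class as

$$\limsup_{k\to\infty}\ \sup\left(\frac{\mathbb E\|x^k-x^*\|^2}{\|x^0-x^*\|^2}\right)^{1/(2k)}.$$

The supremum is over all problems in the class, in all dimensions, and over all $x^0\ne x^*$. We can now state the main result.

**Theorem 3.4.** *Let $K$ and $w$ satisfy the standing assumptions.*

*(a) The smallest worst-case factor of a product method on $\mathcal N(K,w)$ is the number $\rho_*$ in (7). It is attained by the MFPI method (10) with any $\rho_*$-admissible triple.*

*(b) If $w^2$ is concave, the same holds on $\mathcal R(K,w)$.*

*(c) Let $E_k$ be the infimum of $\max_\Gamma|r|$ over all complex polynomials $r(c,g)$ of total degree at most $k$ with $r(c,c)\equiv1$. Then*

$$\rho_*^k\le E_k\le\frac{R}{w_0\sqrt{1-\rho_*^2}}\,\rho_*^{k+1}.$$

**Proof.** In both classes the numerical range of $M$ lies in $K$, so $\|M\|\le2R$. Parts (a) and (b) now follow from Theorems 3.1–3.3.

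For (c), take $f$ and $\rho_1$ as in (14). The function $z^kr(f(z))$ is a polynomial in $z$ with value $\rho_1^k$ at $\rho_1$. The maximum principle gives $\max_\Gamma|r|\ge\rho_1^k\ge\rho^k$. Letting $\rho\uparrow\rho_*$ proves the lower bound.

For the upper bound, apply (10), with a $\rho_*$-admissible triple, to the complex scalar equation with $M=c$, $h(x)=gx+c-g$ and $x^0=0$. Then $x^k$ is a polynomial in $(c,g)$ of degree at most $k$, and it vanishes when $c=g$. For $(c,g)\in\Gamma$, the proof of Theorem 3.1 applies verbatim with $T=w(c)$ and $x^*=1$. Hence $r=1-x^k$ satisfies the stated bound. ∎

**Remark 3.1.** On these classes, the number of steps that is necessary and sufficient to reduce the error by a factor $\epsilon$ is therefore

$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/\rho_*)}\qquad(\epsilon\to0).$$

Part (c) identifies $\rho_*$ as a two-variable version of the asymptotic convergence factor in [6]. The agreement between (7) and this polynomial problem is closely related to Lempert's disc formula for the Siciak–Zahariuta function of a convex set; see [21]. Parts (a) and (b) show that the same number governs the nonsmooth problem, in which $h$ need not commute with $M$.

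The proof of Theorem 3.2 is not constructive. We now give explicit optimal triples, beginning with an ordinary Lipschitz condition.

**Theorem 3.5.** *Let $w\equiv\ell$. Let $\Psi$ be the conformal map of $\mathbb D$ onto the complement of $K$ in the Riemann sphere that has a pole with negative residue at $0$. Then $\rho_*$ is the unique root $\rho\in(0,1)$ of*

$$\rho\,\Psi(\rho)=\ell,$$

*and a $\rho_*$-admissible triple is*

$$\Lambda_1(z)=\frac{\rho\Psi'(\rho)}{z\Psi'(z)},\qquad\Lambda_0(z)=\Psi(\rho)-\Psi(z)\Lambda_1(z),\qquad\Lambda_2(z)=\frac z\rho. \tag{16}$$

**Proof.** By symmetry, $\Psi$ has real coefficients. Thus $p=z\Psi\in\mathcal P$, and $W_p=\ell$. Since $p(0)<0$, Lemma 2.3 shows that the root $\rho$ exists and is unique. By (7), $\rho\le\rho_*$.

The functions in (16) are analytic in $\mathbb D$ and satisfy (8). Let $c\in K$. Since $K$ is convex, $1/(c-\Psi)$ maps $\mathbb D$ conformally onto a domain that is starlike about $0$. A starlike univalent function $F$ with $F(0)=0$ satisfies $\operatorname{Re}(zF'/F)>0$; see [22]. Hence $\operatorname{Re}[z\Psi'/(c-\Psi)]>0$.

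Also $\Psi'(\rho)>0$, because $\Psi'$ is real and nonzero on $(0,1)$ and is positive near $0$. Therefore

$$\operatorname{Re}(\Lambda_0+c\Lambda_1)=\Psi(\rho)+\rho\Psi'(\rho)\operatorname{Re}\frac{c-\Psi(z)}{z\Psi'(z)}\ge\frac\ell\rho\ge\ell\,|\Lambda_2|.$$

The triple is $\rho$-admissible, so Theorems 3.1 and 3.3 give $\rho_*\le\rho$. ∎

**Remark 3.2.** Let $K$ be a filled ellipse with centre $m$, horizontal semi-axis $r_1$ and vertical semi-axis $r_2$, where $m-r_1>\ell$. Put $s_\pm=(r_1\pm r_2)/2$. Then $\Psi(z)=m-s_+/z-s_-z$, and

$$\rho_*=\frac{2(s_++\ell)}{m+\sqrt{m^2-4s_-(s_++\ell)}}. \tag{17}$$

Put $\vartheta=s_-\rho_*^2/s_+$ and $\hat s=(1-\vartheta)s_+$. Clearing the denominator $1-\vartheta\zeta^2$ turns (10) into

$$\begin{cases}y^k=h(x^k),\\[1mm] x^{k+1}=x^k+\vartheta\,\dfrac{\hat s-\ell}{\hat s+\ell}\,(x^k-x^{k-1})+\dfrac{\rho_*}{\hat s+\ell}\,\big[y^k-\vartheta y^{k-2}-(1-\vartheta)Mx^k\big],\end{cases} \tag{18}$$

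with $x^{-1}=x^0$ and $y^{-1}=y^{-2}=Mx^0$.

The case $r_2=0$ covers condition (4) with symmetric positive definite $M$. The problems of Theorem 3.3 then satisfy (4) as well, since they have $N=0$, $L_1=L_2=0$ and $\|A-B\|\le\ell$. Hence (18) is an optimal product method in that setting too.

**Remark 3.3.** Keeping $y^k$ separate from $Mx^k$, in the spirit of (3), is necessary for optimality. To see this, let $K=[\mu,L]$ and $w\equiv\ell$, and suppose that $\tau_j=\nu_j$ for all $j$.

The error polynomial $r$ in the proof of Theorem 3.4(c) then depends only on $c-g$, which ranges over $\Sigma=K+\ell\,\overline{\mathbb D}$. The Bernstein–Walsh inequality gives $\max_\Gamma|r|\ge e^{-kG_\Sigma(0)}$, where $G_\Sigma$ is the Green function with pole at infinity. These scalar equations occur in the class: represent $g$ by a real $2\times2$ matrix, and take $\psi$ so large that the minimum in $h$ selects $u$ during the first $k$ steps.

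On the other hand, $\Psi(z)-\ell/z$ vanishes at $\rho_*$ and is the exterior map of a filled ellipse $E\subsetneq\Sigma$. Hence $\rho_*=e^{-G_E(0)}<e^{-G_\Sigma(0)}$.

Finally, we treat symmetric $M$ with a general majorant. For $a,b\in[\mu,L]$, put

$$p_{a,b}(z)=\tfrac14\big[a(1+z)^2-b(1-z)^2\big],\qquad \chi_{a,b}(z)=p_{a,b}(z)/z.$$

On the circle, $\chi_{a,b}(e^{i\theta})=a\cos^2\frac\theta2+b\sin^2\frac\theta2$.

**Theorem 3.6.** *Let $K=[\mu,L]$ and $\sigma=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. Then $\mathcal P=\{p_{a,b}:a,b\in K\}$, and some $p=p_{a,b}$ satisfies $p(\rho_*)=W_p(\rho_*)$.*

*(a) If $w$ is nondecreasing and $w(c)/c$ is nonincreasing, one may take $(a,b)=(\mu,L)$. In this case $\rho_*$ is the unique root in $(0,1)$ of*

$$\frac{\rho-\sigma}{1-\sigma\rho}=\exp\int\log\frac{w(c_\theta)}{c_\theta}\,d\omega_\rho(\theta),\qquad c_\theta=\mu\cos^2\tfrac\theta2+L\sin^2\tfrac\theta2. \tag{19}$$

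*(b) Suppose that $w\in C^1(K)$. Take any $p=p_{a,b}$ as in the first assertion, and write $\rho=\rho_*$, $\chi=\chi_{a,b}$, $W=W_p$. Define*

$$H(z)=\int\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\frac{w'}{w}\big(\chi(e^{i\theta})\big)\frac{d\theta}{2\pi},\qquad Y(z)=H(z)+k_a\frac{1+z}{1-z}+k_b\frac{1-z}{1+z},$$

*where $k_a,k_b\in\mathbb R$ are determined by $Y(0)=0$ and $Y(\rho)=1/\chi(\rho)$. Then*

$$(\Lambda_0,\Lambda_1,\Lambda_2)=\chi(\rho)\,\big(1-\chi Y,\ Y,\ z/W\big)$$

*is $\rho_*$-admissible.*

**Proof.** If $p\in\mathcal P$, then $p/z$ is real on the circle and has no Fourier coefficients below index $-1$. It therefore has none above index $1$, and equals $\chi_{a,b}$, where $a$ and $b$ are its values at $1$ and $-1$. Conversely, every $p_{a,b}$ is in $\mathcal P$. By Lemma 2.3(b), (c) and compactness, the function

$$F(a,b)=p_{a,b}(\rho_*)-W_{p_{a,b}}(\rho_*)$$

has minimum zero on $K^2$.

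(a) The inequality in (7) reads

$$\frac{(1+\rho)^2}{4}\le\frac{b(1-\rho)^2}{4a}+\exp\int\log\left(\frac{w(\chi_{a,b})}{\chi_{a,b}}\cdot\frac{\chi_{a,b}}{a}\right)d\omega_\rho.$$

Under the assumptions of (a), the right side is nondecreasing in $b$ and nonincreasing in $a$. So it suffices to consider $(a,b)=(\mu,L)$.

With $C_0=\mu/(1-\sigma)^2$, we have $p_{\mu,L}(z)=C_0(z-\sigma)(1-\sigma z)$ and $c_\theta=C_0|1-\sigma e^{i\theta}|^2$. Consequently,

$$\exp\int\log c_\theta\,d\omega_\rho=C_0(1-\sigma\rho)^2. \tag{20}$$

Dividing $p(\rho)=W_p(\rho)$ by (20) gives (19). Uniqueness follows from Lemma 2.3.

(b) Since $\rho\chi(\rho)=W(\rho)>0$ and $Y(0)=0$, the triple is analytic and satisfies (8). To prove (9), we first find the signs of $k_a$ and $k_b$.

Put $t=(1-\rho)/(1+\rho)$. Differentiate $\log W(\rho)$ under the integral sign, and use

$$1-2\rho\cos\theta+\rho^2=(1+\rho)^2-4\rho\cos^2\tfrac\theta2=(1-\rho)^2+4\rho\sin^2\tfrac\theta2.$$

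This gives

$$\partial_a\log W(\rho)=\frac{(1+\rho)^2}{4\rho}\big(H(\rho)-tH(0)\big),\qquad\partial_b\log W(\rho)=\frac{(1-\rho)^2}{4\rho}\big(t^{-1}H(0)-H(\rho)\big).$$

The conditions on $Y$ say that $H(0)=-k_a-k_b$ and $H(\rho)=\rho/W(\rho)-k_a/t-k_bt$. Substitution yields

$$\partial_aF=k_aW(\rho)/t,\qquad\partial_bF=k_bW(\rho)\,t.$$

Since $(a,b)$ minimizes $F$ on $K^2$, it follows that

$$k_a(c-a)\ge0,\qquad k_b(c-b)\ge0\qquad(c\in K). \tag{21}$$

Next, $a-\chi=(b-a)(1-z)^2/(4z)$ and $b-\chi=(b-a)(1+z)^2/(4z)$. Hence

$$1+(c-\chi)Y=Q+k_a(c-a)\frac{1+z}{1-z}+k_b(c-b)\frac{1-z}{1+z}, \tag{22}$$

where

$$Q=1+(c-\chi)H+(k_a+k_b)(b-a)\frac{1-z^2}{4z}.$$

By (21), the last two terms of (22) have nonnegative real part in $\mathbb D$. Identity (22) shows that $Q$ is analytic at $0$, and so $Q\in H^2$.

On the circle, $\chi$ is real and $(1-z^2)/z$ is imaginary. Concavity of $w$ therefore gives, almost everywhere on the circle,

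$$\operatorname{Re}Q=1+(c-\chi)\frac{w'(\chi)}{w(\chi)}\ge\frac{w(c)}{w(\chi)}.$$

By Poisson's formula and Jensen's inequality, $\operatorname{Re}Q(z)\ge w(c)/|W(z)|$ in $\mathbb D$. Multiplying (22) by $\chi(\rho)$ proves (9). ∎

**Remark 3.4.** Let $w(c)=q\mu^{1-s}c^s$ with $0<q<1$ and $0\le s\le1$. By (20), equation (19) becomes

$$\frac{\rho-\sigma}{1-\sigma\rho}=q\left(\frac{1-\sigma}{1-\sigma\rho}\right)^{2-2s}.$$

The values $s=0,\frac12,1$ give the three formulas in (5). In these cases $H$ and $W$ are rational, so the optimal method has finite memory.

In these three cases, and for the ellipse in Remark 3.2, $p$ and $W_p$ are polynomials of degree at most two. The proof of Theorem 3.3 then works with $f=(p/z,W_p/z)$, $J=1$ and $\rho_1=\rho_*$. Since $M_0^T$ and $G_0^T$ also map $V_{i-1}$ into $V_i$, these factors remain optimal when the method receives $A^Ty$, $B^Ty$ and $M^Ty$ as well.

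## 4 Examples

This section evaluates the theorems on three families of problems. The figures are proved bounds, not measurements. Optimality always refers to the whole class, so an individual problem may be solved faster.

When $N=0$, we have

$$h(x)=\max\{(\Omega B-A)x-2\phi(x),\ (A-\Omega B)x-2\Omega\psi(x)\}.$$

Estimating each component gives

$$\|h(x)-h(x')\|\le\|(A-\Omega B)(x-x')\|+2\max\{L_1,L_2\|\Omega\|\}\,\|x-x'\|. \tag{23}$$

**Example 4.1.** Take the first pair of test matrices in [5], namely $A=\operatorname{tridiag}(-1,8,-1)$ and $B=\operatorname{tridiag}(-1,4,-1)$, with $L_1=L_2=1$. Choose $\Omega=2I$ and $M=A+2B$. Since $\|A-2B\|\le2$, (23) allows $K=[10,22]$ and $w\equiv6$. By (17), iteration (18) converges with factor

$$\rho_*=\frac{18}{16+\sqrt{148}}\approx0.639$$

in every dimension. The same data give the bound $0.75$ for the one-step Jacobi splitting. They give $0.6$ if a system with $M$ is solved exactly in every step.

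**Example 4.2.** Let $\Delta_j$ be the positive definite second difference operator in direction $j$ on the unit cube, with Dirichlet conditions and mesh width $\eta$. Let

$$A=\sum_ja_j\Delta_j,\qquad B=\sum_jb_j\Delta_j,$$

with constants $a_j,b_j>0$. Take $\Omega=I$ and $M=A+B$, and let $\mu,L$ be the extreme eigenvalues of $M$. Suppose that, for some fixed $q\in(0,1)$,

$$\max_j\frac{|a_j-b_j|}{a_j+b_j}+\frac{2\max\{L_1,L_2\}}{\mu}\le q.$$

The $\Delta_j$ commute, so (23) allows $w(c)=qc$. By (5),

$$\frac{1+\rho_*}{1-\rho_*}=\frac{1+q}{1-q}\sqrt{L/\mu}=O(\eta^{-1}).$$

By (11), $O(\eta^{-1}\log(1/(\eta\epsilon)))$ explicit steps reduce $\|M(x^k-x^*)\|$ by a factor $\epsilon$.

For comparison, condition (4) with $\Omega=I$ implies $\|A-B\|<\lambda_{\min}(A+B)$, whatever the splitting. This fails on all sufficiently fine grids unless $A=B$.

**Example 4.3.** Let $A=\Delta+C_1$ and $B=\Delta+C_2$, where $\Delta$ is symmetric positive definite and $\|C_ix\|\le b\|\Delta^{1/2}x\|$ for some $b>0$. This describes two controls with a common diffusion and different bounded drifts. Let $\phi,\psi$ be constant, and take $\Omega=I$ and $M=2\Delta$, with spectrum in $[\mu,L]$. Then

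$$h(x)=-2\min\{C_1x+\phi,\ C_2x+\psi\},$$

so $\|h(x)-h(x')\|\le2b\|M^{1/2}(x-x')\|$. If $q=2b/\sqrt\mu<1$, the second line of (5) applies, and $1-\rho_*=(1-q)(1-\sigma)$. The matrices $A$ and $B$ need not be symmetric or commute.

## 5 Conclusions

We have determined the optimal worst-case convergence factor of product methods for the VNCP (1) on $\mathcal N(K,w)$, and on $\mathcal R(K,w)$ when $w^2$ is concave. One extremal problem, (7), supplies both sides of the result. Its near-extremal functions give the hardest problems, and its dual gives the coefficients of an optimal multistep fixed-point iteration. Under condition (4) with symmetric positive definite $M$, this iteration is the short recurrence (18).

The convergence proof uses only (6) and the assumptions on $M$ and $T$. It therefore applies to any equation $Mx=h(x)$ that satisfies them, including preconditioned forms of (2) and absolute value equations.

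We have not determined the optimal factor for nonconvex $K$ or nonconcave $w$. Outside the cases in Remark 3.4, we have not settled whether products with the transposed matrices help. The effect of rounding errors also remains to be studied.
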